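# Distribution-Dependent Bayes-Consistency for Metric Losses Is $\Sigma^1_2$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsir Cohen and Kontorovich (2022) asked for a necessary and sufficient condition for Bayes-consistency under an unbounded metric loss. For realizable labels and an unrestricted marginal, Tsir Cohen, Hanneke and Kontorovich (2026) gave one in terms of an infinite tree. We prove in ZFC that, for Borel learning rules, the general problem has no answer of this kind.

Fix any probability measure $\mu$ on a complete separable metric space, and consider the compact classes of $1$-Lipschitz functions that are learnable under $\mu$ in absolute loss. There are exactly three cases. If $\mu$ has a finite first moment, every class is learnable. If the moment is infinite and $\mu$ is purely atomic, learnability is characterized by a tree. For every other $\mu$, including the Cauchy distribution, learnability is $\Sigma^1_2$-complete. In this last case no tree, dimension or hard prior characterizes it.

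## 1 Introduction

Under a bounded metric loss on separable spaces, a single rule is Bayes-consistent for every distribution. Under an unbounded loss there is no such rule, and one must decide which families of distributions can be handled. Tsir Cohen and Kontorovich (2022) showed that a finite first moment of the label suffices. They noted that it is not necessary, since the identity function can be learned under a Cauchy marginal, and they asked for an exact condition.

Tsir Cohen, Hanneke and Kontorovich (2026) found one for the family of all distributions realizable by a compactly parameterized class. Learning fails exactly when the class has an infinite Littlestone tree with diverging gaps. *Does a richer tree, or any other obstruction, settle the question for general families?*

**Bayes-consistency under a fixed marginal.** Let $(\mathcal X,\rho)$ and $(\mathcal Y,\ell)$ be complete separable metric spaces, and let $\mu$ be a probability measure on $\mathcal X$. A *rule* is a sequence of Borel maps
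$$\mathcal A_n:(\mathcal X\times\mathcal Y)^n\times[0,1]\times\mathcal X\to\mathcal Y .$$
From a sample and an independent uniform seed, it produces a predictor $f_n$. A class $\mathcal H$ is *$\mu$-learnable* if some rule satisfies
$$\int\ell(f_n(x),h(x))\,d\mu(x)\to0\quad\text{almost surely}$$
for every $h\in\mathcal H$, when $X_i\sim\mu$ are i.i.d. and $Y_i=h(X_i)$. Any criterion for general families of distributions must, in particular, decide $\mu$-learnability.

**What counts as a characterization.** The tree characterizations of universal learning share one form. Learning fails if and only if there is a countable object that the class contains in some definable sense.

Recall that a set is *analytic* if it is a projection of a Borel set, and *coanalytic* ($\Pi^1_1$) if its complement is analytic. Projections of coanalytic sets are called $\Sigma^1_2$, and their complements $\Pi^1_2$. A set is *hard* for one of these classes if every set in the class is its preimage under a Borel map. It is *complete* if it also belongs to the class.

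A characterization by obstructions makes the unlearnable classes an analytic set, or at worst a $\Sigma^1_2$ set. This is impossible when the learnable classes form a $\Sigma^1_2$-hard set.

**Main result (informal; see Section 4).** Consider closed classes of $1$-Lipschitz functions $\mathcal X\to\mathbb R$ that vanish at a base point $x_0$, with the absolute loss.

*Their $\mu$-learnability has a characterization by obstructions if and only if $\int\rho(x_0,x)\,d\mu<\infty$ or $\mu$ is purely atomic. For every other marginal it is $\Sigma^1_2$-complete.*

All these classes satisfy the compactness assumption of Tsir Cohen, Hanneke and Kontorovich (2026).

**Proof architecture.** We construct hypotheses whose behavior at infinity is governed by a hidden sequence of integers $\tau$. Finite risk requires identifying $\tau$ up to a countable list. A single label carries a noisy message about $\tau$. The message can be decoded with any *key*, meaning a sequence that exceeds $\tau$ infinitely often.

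The main step is a converse. For generic noise, no Borel function of finitely many independent messages identifies a sufficiently fast-growing $\tau$. Every consistent rule therefore implicitly contains a key, and we extract it in a Borel way. This reduces a known $\Sigma^1_2$-complete uniformization problem to learnability.

**Contributions.** We obtain:

- a classification of all marginals by the exact complexity of learnability (Theorem 4.3), which rules out a general obstruction theorem (Corollary 4.4);
- a tree characterization for every purely atomic marginal and every metric loss (Theorem 4.2);
- the same impossibility in the distribution-free setting when labels carry bounded noise (Theorem A.2), and a version for the larger class of $C$-measurable rules (Theorem A.1).

The lower bounds do not cover rules that are merely universally measurable; see Appendix A.5.

**Organization.** Section 2 reviews earlier work. Section 3 constructs the hard classes, and Section 4 states the classification. Sections 5 and 6 prove the two directions of the reduction. The appendix contains the atomic case and the extensions.

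## 2 Related work

**Metric losses and infinite trees.** Hanneke et al. (2021) established universal consistency for classification in separable metric spaces. Tsir Cohen and Kontorovich (2022) extended it to metric losses with integrable labels. Infinite trees entered universal learning through Bousquet et al. (2021), and the closest work to ours is that of Tsir Cohen, Hanneke and Kontorovich (2026). Our atomic theorem uses the ordinal-rank method of the former and the random-branch lower bound of the latter. For binary PAC learning under a fixed marginal, Benedek and Itai (1991) gave a characterization by finite covers.

**Limits of characterizations.** Ben-David et al. (2019), Lechner and Ben-David (2024), and Ben-David, Mansouri and Mehrotra (2026) exclude dimensions of finite character for other learning problems. Infinite trees need not have finite character, so excluding them calls for a different argument. Rossegger, Slaman and Steifer (2024) proved a $\Pi^1_1$-completeness theorem for learning equivalence relations.

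**Borel decoding.** Blackwell (1980) used Baire category to show that no Borel function recovers limits in probability from a single sample path. Mauldin, Preiss and von Weizsäcker (1983) studied the resulting gap between identification under every prior and identification everywhere. Our noise model descends from Blackwell's example. We must handle any finite number of samples and also extract a key from the decoder. Lemma 5.2 uses a construction in the style of Mycielski (1964). Lemma 5.5 is akin to the extension argument for strategic measures of Purves and Sudderth (1976).

**Complexity in Borel combinatorics.** Todorčević and Vidnyánszky (2021) used $\Sigma^1_2$-completeness to exclude obstruction theorems for Borel graph coloring. We borrow this strategy, and the use of non-dominating sequences to encode branches of trees. The problem from which we reduce is due to Adams and Kechris (2000). Standard descriptive set theory is cited from Kechris (1995), abbreviated [K].

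## 3 Hard priors are insufficient

Lower bounds in this area usually come from a random choice of target. We now construct classes whose unlearnability cannot be detected in that way. Assume that $\mu$ is not purely atomic and that $\int\rho(x_0,x)\,d\mu=\infty$.

Write $\mathbb N=\{0,1,\dots\}$, $\mathcal N=\mathbb N^{\mathbb N}$ and $\mathcal S=\mathbb N^{<\mathbb N}$. The first $k$ entries of a sequence $a$ are denoted $a|k$. Let $\mathcal L$ be the set of $1$-Lipschitz functions $h:\mathcal X\to\mathbb R$ with $h(x_0)=0$. Under pointwise convergence, $\mathcal L$ is compact and metrizable, and evaluation is jointly continuous. Let $\mathcal K$ be the compact space of closed subsets of $\mathcal L$, with the Vietoris topology.

**A set carrying a uniform random branch.** Choose a compact set $K_\emptyset$ of positive measure that contains neither $x_0$ nor an atom. Fix $0<a<\mu(K_\emptyset)$. By nonatomicity and inner regularity, we can choose disjoint compact sets $K_{b0},K_{b1}\subseteq K_b$ for all binary words $b$, with
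$$a2^{-m}<\mu(K_b)<a(2^{-m}+4^{-m})\qquad(|b|=m\ge1).$$
Put $K=\bigcap_m\bigcup_{|b|=m}K_b$. For $x\in K$, let $u(x)\in2^{\mathbb N}$ be the branch with $x\in K_{u(x)|m}$ for all $m$. Then $\mu(K\cap K_b)=a2^{-|b|}$, so $u(X)$ is uniform given $X\in K$.

**The hypotheses.** Choose positive numbers $\delta_m\downarrow0$ with $\delta_0\le\rho(x_0,K)$, such that distinct sets $K\cap K_b$ with $|b|=m$ are more than $2\delta_m$ apart. A *coloring* is a map $d$ from binary words to $\{0,1\}$. Define
$$g_d(x)=\sum_b3^{-|b|-1}d(b)\,\bigl(\delta_{|b|}-\rho(x,K\cap K_b)\bigr)^+ .$$
These functions are bounded and $1$-Lipschitz. They vanish at $x_0$ and outside a ball of some radius $R_0$ around $x_0$.

Since the first moment is infinite, we can choose $R_0<R_1<\cdots$ so that each function
$$\psi_k(x)=\bigl(\min\{\rho(x_0,x)-R_k,\ R_{k+1}-\rho(x_0,x)\}\bigr)^+$$
has integral at least $1$. For $\beta\in2^{\mathbb N}$, put
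$$\psi_\beta=\sum_k\beta(k)\psi_k,\qquad h_{d,\beta}=g_d+\psi_\beta .$$
The functions $g_d,\psi_0,\psi_1,\dots$ are nonnegative and are nonzero on disjoint sets. Hence $h_{d,\beta}$ is a supremum of $1$-Lipschitz functions and lies in $\mathcal L$. The map $(d,\beta)\mapsto h_{d,\beta}$ is continuous. We will use three facts.

- **(F1)** For $x\in K$, we have $h_{d,\beta}(x)=\sum_m3^{-m-1}\delta_m\,d(u(x)|m)$. Each coefficient exceeds the sum of the later ones, so the label determines the colors along $u(x)$.
- **(F2)** For $x\notin K$, the value $h_{d,\beta}(x)$ depends on finitely many coordinates of $(d,\beta)$.
- **(F3)** The difference $h_{d,\beta}-\psi_\beta$ is bounded. If $\beta$ and $\beta'$ differ infinitely often, then $\int|\psi_\beta-\psi_{\beta'}|\,d\mu=\infty$.

**The message.** Let $Z=\{0,1\}^{\mathcal S\times\mathbb N}$. For $\tau\in\mathcal S\cup\mathcal N$, define $w_\tau\in Z$ by
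$$w_\tau(s,t)=1\iff s\text{ is a proper prefix of }\tau\text{ and }t\ge\tau(|s|).$$
Thus row $\tau|k$ switches on at time $\tau(k)$, and all other rows stay off.

Fix positive numbers $\varepsilon_s$ with $\sum_{s\in\mathcal S}\varepsilon_s<\infty$. Fix also a bijection $m(s,t)$ from $\mathcal S\times\mathbb N$ onto the even numbers that is increasing in $t$. For $p\in\mathcal N$, let $\hat p=0^{p(0)}1\,0^{p(1)}1\cdots$. The map $p\mapsto\hat p$ is a homeomorphism onto the binary sequences with infinitely many ones.

A coloring $d$ is *admissible* for $(p,\tau)\in\mathcal N^2$ if:

- on each level $m(s,t)$, it differs from $w_\tau(s,t)$ on at most a fraction $\varepsilon_s$ of the nodes;
- on each level $2i+1$, it is identically $\hat p(i)$.

By (F1), an example with $X\in K$ then reveals $p$ and the array $z(s,t)=d(u(X)|m(s,t))$.

**Lemma 3.1 (Decoding with a key).** There is a Borel map $\mathrm{Dec}:Z\times\mathcal N\to\mathcal N$ with the following property. If $d$ is admissible for $(p,\tau)$ and $\kappa(k)\ge\tau(k)$ infinitely often, then $\mathrm{Dec}(z,\kappa)=\tau$ for almost every $X\in K$.

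*Proof.* Let $V=\{s:z(s,\kappa(|s|))=1\}$. The entry inspected in row $s$ differs from $w_\tau$ with conditional probability at most $\varepsilon_s$. By Borel–Cantelli, $V$ almost surely differs in finitely many elements from the infinite set $\{\tau|k:\kappa(k)\ge\tau(k)\}$. Let $\mathrm{Dec}(z,\kappa)(i)$ be the unique value that $s(i)$ takes for all but finitely many $s\in V$. Use $0$ if there is no such unique value. ∎

**The classes.** Let $T$ be a tree on $\mathbb N\times\mathbb N$, that is, a prefix-closed set of pairs of strings of equal length. Put
$$[T_p]=\{\kappa\in\mathcal N:(p|n,\kappa|n)\in T\text{ for all }n\}.$$
A *selector* for $T$ is a map $p\mapsto\kappa_p\in[T_p]$ defined on all of $\mathcal N$. For $j\in\mathbb N$, consider the finitely branching tree
$$T(p,\tau,j)=\{s\in\mathcal S:(p|\,|s|,\,s)\in T,\ \ s(k)\le\tau(k)+j\text{ for all }k<|s|\}.$$
Call $\tau$ *early* for $(T,p)$ if this tree is finite for every $j$. In that case, let $r_{T,p,\tau}(j)$ be the least length at which it has no node. If $\tau$ is early, every $\kappa\in[T_p]$ exceeds $\tau$ infinitely often.

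For $p,\tau,r\in\mathcal N$, let $\beta(p,\tau,r)=\hat q$, where $q=(p(0),\tau(0),r(0),p(1),\dots)$. Let $E$ be the closure of the set of pairs $(d,\beta(p,\tau,r))$ with $d$ admissible for $(p,\tau)$. Admissibility is a closed condition, so the closure adds only pairs in which $\beta$ has finitely many ones.

Call a finite binary word *$T$-bad* if, for some $j$, it determines $r(j)$, $p|r(j)$ and $\tau|r(j)$, and $r(j)$ is not the least length at which $T(p,\tau,j)$ has no node. For a given word, this depends on finitely many entries of $T$. Define
$$E_T=\{(d,\beta)\in E:\beta\text{ has no }T\text{-bad prefix}\},\qquad \mathcal H_T=\{h_{d,\beta}:(d,\beta)\in E_T\}.$$
The set $\{(T,h):h\in\mathcal H_T\}$ is compact, so $T\mapsto\mathcal H_T$ is a Borel map into $\mathcal K$. The class $\mathcal H_T$ consists of:

1. all $h_{d,\beta(p,\tau,r)}$ such that $\tau$ is early for $(T,p)$, $r=r_{T,p,\tau}$, and $d$ is admissible for $(p,\tau)$;
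2. some $h_{d,\beta}$ in which $\beta$ has finitely many ones.

**Proposition 3.2.** For every $T$ and every Borel prior $\Pi$ on $\mathcal H_T$, some rule is strongly consistent for $\Pi$-almost every target. Nevertheless, $\mathcal H_\emptyset$ is not $\mu$-learnable.

*Proof.* The sequence $\beta$ is a continuous function of $h_{d,\beta}$. Choose $\kappa(k)$ so that the targets of the first kind with $\tau(k)>\kappa(k)$ have prior mass at most $2^{-k}$. Then $\kappa$ is a key for almost every target of the first kind. The rule of Theorem 6.3, run with $\kappa_p=\kappa$, is therefore consistent almost everywhere. The second assertion follows from Theorem 5.1, since the empty tree has no selector. ∎

## 4 Main result: classification of $\mu$

We begin with the case in which a tree does characterize learning. A class $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$ is *compactly parameterized* if $\Theta$ is compact metric and $h$ is Borel and continuous in $\theta$.

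**Definition 4.1 ($\mu$-gap tree).** Let $\mu$ be purely atomic, with atoms $a_1,a_2,\dots$. For words $w,w'\in\mathcal Y^n$, put
$$\Delta(w,w')=\sum_{i\le n}\mu(\{a_i\})\,\ell(w_i,w'_i).$$
A word is *realizable* if it equals $(h(a_1),\dots,h(a_n))$ for some $h\in\mathcal H$. A *$\mu$-gap tree* assigns a realizable word $w_b$ to every finite binary string $b$. The words $w_{b0}$ and $w_{b1}$ must extend $w_b$, have equal length, and satisfy $\Delta(w_{b0},w_{b1})>1$.

**Theorem 4.2 (Atomic marginals).** Let $\mu$ be purely atomic with infinitely many atoms, and let $(\mathcal Y,\ell)$ be any complete separable metric space. A compactly parameterized class is $\mu$-learnable if and only if it has no $\mu$-gap tree.

The proof is in Appendix A.1. Now let $\mathrm{Learn}(\mu)\subseteq\mathcal K$ be the set of $\mu$-learnable classes.

**Theorem 4.3 (Main classification).** Let $\mu$ be any probability measure on $\mathcal X$, and let $M=\int\rho(x_0,x)\,d\mu$.

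1. If $M<\infty$, then $\mathrm{Learn}(\mu)=\mathcal K$.
2. If $M=\infty$ and $\mu$ is purely atomic, then $\mathrm{Learn}(\mu)$ is the set of classes with no $\mu$-gap tree, and it is $\Pi^1_1$-complete.
3. If $M=\infty$ and $\mu$ is not purely atomic, then $\mathrm{Learn}(\mu)$ is $\Sigma^1_2$-complete.

*Proof.* (1) The zero predictor has finite risk, so Lemma 6.2 applies.

(2) Being a $\mu$-gap tree for $\mathcal H$ is a Borel relation. By Theorem 4.2, $\mathrm{Learn}(\mu)$ is coanalytic.

The functions $\psi_k$ of Section 3 exist whenever $M=\infty$. For closed $C\subseteq2^{\mathbb N}$, consider the class $\{\psi_\beta:\beta\in C\}$. If $C$ is countable, it is learnable by Lemmas 6.1 and 6.2. Conversely, this class generates only countably many samples. For each sample, (F3) allows only countably many $\beta$ to have finite risk with positive probability over the seed. So the class is learnable exactly when $C$ is countable. Countability of closed subsets of $2^{\mathbb N}$ is $\Pi^1_1$-complete [K, 27.5].

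(3) By Theorems 5.1 and 6.3,
$$\mathcal H_T\in\mathrm{Learn}(\mu)\iff T\text{ has a Borel selector}.$$
The set of trees on $\mathbb N\times\mathbb N$ with a Borel selector is $\Sigma^1_2$-complete (Adams and Kechris, 2000; see Todorčević and Vidnyánszky, 2021, Corollary 3.2). This proves hardness. Membership in $\Sigma^1_2$ is checked in Appendix A.2. ∎

**Corollary 4.4 (No obstruction theorem).** In case 3, there is no Polish space $\mathcal O$ with a $\Sigma^1_2$ relation $Q\subseteq\mathcal K\times\mathcal O$ such that
$$\mathcal H\text{ is not }\mu\text{-learnable}\iff\exists o\in\mathcal O:\ (\mathcal H,o)\in Q .$$
In particular, no Borel, analytic or coanalytic $Q$ works. In cases 1 and 2, a Borel $Q$ exists.

*Proof.* In case 3, such a relation would make $\mathrm{Learn}(\mu)$ a $\Pi^1_2$ set. By hardness, every $\Sigma^1_2$ set would then be $\Pi^1_2$, which is false. In the other two cases, use the empty relation and Definition 4.1, respectively. ∎

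## 5 Lower bound: a consistent rule yields a Borel selector

We keep the assumptions and notation of Section 3.

**Theorem 5.1 (Lower bound).** Suppose that some rule has the following property: for every $h\in\mathcal H_T$, there is an $n$ at which the risk is finite with positive probability. Then $T$ has a Borel selector.

**Proof roadmap.** We first show that, under generic noise, switching on one row at a late time has almost no effect on a given Borel event. We extend this to infinitely many switches and deduce that late sequences cannot be guessed. Finally, we realize the noise by deterministic hypotheses.

### 5.1 A single late switch

Let $\mathcal C_s$ be the compact set of colorings with at most a fraction $\varepsilon_s$ of ones on every level. Put $\mathcal C=\prod_{s\in\mathcal S}\mathcal C_s$. For $c\in\mathcal C$ and $\tau\in\mathcal S\cup\mathcal N$, let $\nu_{c,\tau}$ be the law on $Z$ of
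$$z(s,t)=w_\tau(s,t)\oplus c_s(v_s|t),\tag{1}$$
where the branches $v_s\in2^{\mathbb N}$ are independent and uniform.

**Lemma 5.2.** Let $A\subseteq Z^n$ be Borel. For comeager many $c\in\mathcal C$,
$$\lim_{t\to\infty}\nu^n_{c,s^\frown t}(A)=\nu^n_{c,s}(A)\qquad\text{for all }s\in\mathcal S .$$

*Proof.* It suffices to treat one $s$. The condition is Borel in $c$. By the Kuratowski–Ulam theorem [K, 8.41], we may therefore fix all coordinates of $c$ except $c_s$.

For $\zeta=(\zeta_1,\dots,\zeta_n)\in(2^{\mathbb N})^n$, let $\varphi(\zeta)$ be the probability of $A$ when row $s$ of the $i$th sample is $\zeta_i$ and all other rows are drawn as under $\nu_{c,s}$. This is a Borel function that does not depend on $c_s$. Let $\sigma_t$ flip all entries at times $\ge t$ in every $\zeta_i$. If $\zeta$ consists of the colors of $c_s$ along $n$ independent uniform branches, then
$$\nu^n_{c,s}(A)=\mathbb E\varphi(\zeta),\qquad \nu^n_{c,s^\frown t}(A)=\mathbb E\varphi(\sigma_t\zeta).$$

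The restriction of $\varphi$ to some dense $G_\delta$ set $W$ is continuous [K, 8.38]. Each $\sigma_t$ is a homeomorphism, and $\sigma_t\zeta\to\zeta$. Hence $\varphi(\sigma_t\zeta)\to\varphi(\zeta)$ on the set
$$W\cap\bigcap_t\sigma_t^{-1}W=\bigcap_jO_j,$$
where the $O_j$ are dense and open. By bounded convergence, it remains to show that for comeager many $c_s$, the colors along any $n$ distinct branches lie in every $O_j$.

Fix $j$ and distinct nodes $e_1,\dots,e_n$ of equal depth. Let $U$ be the set of $c_s$ for which every choice of branches through $e_1,\dots,e_n$ gives a point of $O_j$. By compactness, $U$ is open.

To see that $U$ is dense, start with any prescribed coloring of the levels $0,\dots,N-1$. Enlarging $N$, assume that $N\ge|e_1|$ and $n2^{-N}\le\varepsilon_s$. From level $N$ on, the color of a node will depend only on its level and its ancestor at level $N$.

Treat in turn the finitely many tuples $(b_1,\dots,b_n)$ of level-$N$ nodes in which $b_i$ extends $e_i$. The $n$ color words read so far through these nodes can be extended to words of a common length whose cylinder lies in $O_j$. Color the next levels under $b_1,\dots,b_n$ accordingly, and give color $0$ to all other nodes on those levels. After the last tuple, use only color $0$. The fraction of ones on each new level is at most $n2^{-N}$, so the resulting coloring lies in $U$.

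Intersecting the countably many sets $U$ completes the proof. ∎

### 5.2 Infinitely many late switches

**Definition 5.3.** A property of $(p,c,\tau)\in\mathcal N\times\mathcal C\times\mathcal N$ holds *for late $\tau$* if there are

- a Borel set $G\subseteq\mathcal N\times\mathcal C$ with every section $G_p$ comeager, and
- a Borel function $f:G\times\mathcal S\to\mathbb N$,

such that the property holds whenever $(p,c)\in G$ and $\tau(k)\ge f(p,c,\tau|k)$ for all large $k$.

Such properties are closed under countable conjunction. Indeed, intersect the sets $G_i$ and take $f(p,c,s)=\max_{i\le|s|}f_i(p,c,s)$.

They also have Borel witnesses. A Borel set with all sections nonmeager contains the graph of a Borel map [K, 18.6]. So there is a Borel choice $c_p\in G_p$. The recursion
$$\tau_p(k)=f(p,c_p,\tau_p|k)\tag{2}$$
defines a Borel map $p\mapsto\tau_p$, and the property holds at every $(p,c_p,\tau_p)$.

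For Borel $A\subseteq\mathcal N\times Z^n$, write $F_A(\tau)=\nu^n_{c,\tau}(A_p)$. This is a Borel function of $(p,c,\tau)$, and we suppress $p$ and $c$.

**Lemma 5.4.** Let $B_0,B_1,\dots\subseteq\mathcal N\times Z^n$ be Borel sets, and let $j(p,c,s)$ be a Borel choice of index. For late $\tau$, the following holds for all large $k$. With $B=B_{j(p,c,\tau|k)}$,
$$|F_B(\tau|l)-F_B(\tau|k)|\le2^{1-k}\qquad\text{for all }l\ge k .$$

*Proof.* Let $G$ be the set of $(p,c)$ at which the conclusion of Lemma 5.2 holds for every section $(B_j)_p$. It is Borel and has comeager sections. Let $f(p,c,s)$ be the least integer such that
$$|F_B(s^\frown t)-F_B(s)|\le2^{-|s|}$$
for all $t\ge f(p,c,s)$ and for each of the finitely many sets $B=B_{j(p,c,s')}$, where $s'$ is a prefix of $s$ or $s$ itself. Now sum these increments along $\tau$. ∎

**Lemma 5.5.** Let $A\subseteq\mathcal N\times Z^n$ be Borel. For late $\tau$, we have $F_A(\tau|k)\to F_A(\tau)$.

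*Proof.* The claim holds for clopen sets, since $w_{\tau|k}\to w_\tau$. It is preserved by complements. By the monotone class theorem, it suffices to treat an increasing union $A=\bigcup_jA_j$ of sets for which it holds.

For late $\tau$, the claim holds for all $A_j$ at once. Therefore
$$\liminf_kF_A(\tau|k)\ge\sup_jF_{A_j}(\tau)=F_A(\tau).$$

For the other direction, let $j(p,c,s)$ be the least $j$ with $F_{A_j}(s)\ge F_A(s)-2^{-|s|}$, and apply Lemma 5.4. For late $\tau$, large $k$ and $j=j(p,c,\tau|k)$,
$$F_A(\tau)\ge F_{A_j}(\tau)=\lim_lF_{A_j}(\tau|l)\ge F_{A_j}(\tau|k)-2^{1-k}\ge F_A(\tau|k)-3\cdot2^{-k}.$$
Hence $\limsup_kF_A(\tau|k)\le F_A(\tau)$. ∎

### 5.3 Late sequences cannot be guessed

Equip $\Omega_n=\mathcal X^n\times[0,1]$ with the product $P_n$ of $\mu^n$ and Lebesgue measure. A *guesser* is a Borel map
$$\Gamma:\mathcal N\times Z^n\times\Omega_n\times\mathcal X\to\mathbb R .$$
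It *hits* $\beta$ at $(p,\mathbf z,\omega)$ if $\int|\Gamma(p,\mathbf z,\omega,\cdot)-\psi_\beta|\,d\mu<\infty$.

**Lemma 5.6.** Let $\Gamma$ be a guesser. For late $\tau$ and every $r\in\mathcal N$, the event that $\Gamma$ hits $\beta(p,\tau,r)$ is null under $\nu^n_{c,\tau}\times P_n$.

*Proof.* First let $L:\mathcal N\times Z^n\to\mathcal N$ be Borel. We claim that for late $\tau$,
$$\nu^n_{c,\tau}\{\mathbf z:L(p,\mathbf z)=\tau\}=0.\tag{3}$$
Put $B_{k,b}=\{(p,\mathbf z):L(p,\mathbf z)(k)\ge b\}$. Let $b(p,c,s)$ be the least $b$ with $F_{B_{|s|,b}}(s)\le2^{-|s|}$.

For late $\tau$ and large $k$, we have $\tau(k)\ge b(p,c,\tau|k)$. The event in (3) is then contained in the section of $B=B_{k,b(p,c,\tau|k)}$. Lemmas 5.4 and 5.5, applied to all the sets $B_{k,b}$, give
$$F_B(\tau)=\lim_lF_B(\tau|l)\le3\cdot2^{-k}.$$
Letting $k\to\infty$ proves (3).

Now let $R$ be the Borel set of $(p,\mathbf z,\tau,r)$ such that $\Gamma$ hits $\beta(p,\tau,r)$ on a set of $\omega$ of positive measure. Fix $(p,\mathbf z)$. By (F3), sequences $\beta$ that differ infinitely often are hit on disjoint sets of $\omega$. So the section of $R$ over $(p,\mathbf z)$ is countable.

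By the Lusin–Novikov theorem [K, 18.10], $R$ is covered by the graphs of countably many Borel functions of $(p,\mathbf z)$. Apply (3) to their $\tau$-components and use Fubini's theorem. ∎

### 5.4 Proof of Theorem 5.1

**Step 1: turn the rule into guessers.** Let $h^{(0)},h^{(1)},\dots$ enumerate the functions $h_{d,\beta}$ in which both $d$ and $\beta$ have finitely many ones. For each $n$ and $\mathbf j\in\mathbb N^n$, define a guesser $\Gamma_{n,\mathbf j}$. It runs $\mathcal A_n$ on the instances and seed in $\omega$, with the following labels.

- If $X_i\in K$, use the number in (F1) whose even-level colors are given by $z_i$ and whose odd-level colors are given by $\hat p$.
- If $X_i\notin K$, use $h^{(j_i)}(X_i)$.

By Lemma 5.6 and (2), there are Borel maps $p\mapsto c_p$ and $p\mapsto\tau_p$ with this property: under $\nu^n_{c_p,\tau_p}\times P_n$, no $\Gamma_{n,\mathbf j}$ hits any $\beta(p,\tau_p,r)$ with positive probability.

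**Step 2: realize the noise inside the class.** Fix $p$, and suppose for a contradiction that $\tau=\tau_p$ is early for $(T,p)$. Write $c=c_p$ and $\beta=\beta(p,\tau,r_{T,p,\tau})$.

For a coloring $\xi$ and a branch $u$, put
$$v(m)=u(m)\oplus\xi(u|m),\qquad v_s(t)=v(m(s,t)).$$
Define a coloring $d_\xi$ by
$$d_\xi(u|m(s,t))=w_\tau(s,t)\oplus c_s(v_s|t),$$
and by $\hat p$ on the odd levels. This is well defined, because $m(s,t)$ increases in $t$ and so $v_s|t$ depends only on $u|m(s,t)$.

The map $u|m\mapsto v|m$ is a bijection on every level. Hence $d_\xi$ is admissible for $(p,\tau)$, and $h_{d_\xi,\beta}\in\mathcal H_T$ for every $\xi$.

**Step 3: compare the two experiments.** Draw the colors of $\xi$ as independent fair bits. By hypothesis, there is an $n$ at which the rule has finite risk with positive probability, jointly over $\xi$ and $\omega$. By (F1)–(F3), some $\Gamma_{n,\mathbf j}$ then hits $\beta$ with positive probability when $z_i$ is read from $d_\xi$ along $u(X_i)$. Only the indices with $X_i\in K$ matter here.

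For almost every $\omega$, the branches $u(X_i)$ are distinct, so their prefixes are distinct from some level $N$ on. Given such an $\omega$, the corresponding bits $v^{(i)}(m)$ with $m\ge N$ use distinct colors of $\xi$. They are thus independent fair bits, and they are independent of the finitely many earlier bits.

The joint law of the $v^{(i)}$ is therefore absolutely continuous with respect to the uniform product law. By (1), the joint law of the relevant $z_i$ is absolutely continuous with respect to the corresponding power of $\nu_{c,\tau}$. Step 1 and Fubini's theorem now show that $\Gamma_{n,\mathbf j}$ hits $\beta$ with probability zero. This is a contradiction.

**Step 4: extract the selector.** We have shown that $\tau_p$ is not early for any $p$. Take the least $j$ for which $T(p,\tau_p,j)$ is infinite, and let $\kappa_p$ be its leftmost infinite branch. In a finitely branching tree, a node lies on an infinite branch exactly when it has descendants at all greater depths. Hence $p\mapsto\kappa_p$ is Borel, and $\kappa_p\in[T_p]$. ∎

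## 6 Upper bound: a Borel selector yields a consistent rule

The first two lemmas hold for every marginal, and Lemma 6.1 holds for every metric loss. All rules in this section are deterministic.

### 6.1 Finding a predictor of finite risk

**Lemma 6.1.** Fix countably many Borel procedures, the $j$th of which maps $n_j\ge1$ examples to a predictor. There is a rule with the following property. If one of the procedures has finite risk with positive probability, then almost surely the output of the rule is eventually constant and has finite risk.

*Proof.* Apply the $j$th procedure to every consecutive disjoint block of $n_j$ examples. List all the resulting random predictors as $g_1,g_2,\dots$, in a fixed order in which each appears infinitely often. Let $m_i$ be the index of the last example used by $g_i$.

At time $n$, call $i$ *alive* if $m_i<n$ and
$$\frac1k\sum_{l=m_i+1}^{m_i+k}\ell(g_i(X_l),Y_l)\le i\qquad\text{for all }1\le k\le n-m_i .$$
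Output $g_i$ for the least alive $i$, or a constant if none is alive.

Almost surely, each of these sequences of averages converges to the risk of $g_i$ in $[0,\infty]$. By independence of the blocks, some listed predictor almost surely has finite risk. Its averages are bounded and it appears with arbitrarily large indices, so some index never violates its inequality.

Let $i^*$ be the least such index. The risk of $g_{i^*}$ is at most $i^*$, and every smaller index is eventually excluded for good. ∎

### 6.2 From finite risk to vanishing risk

**Lemma 6.2.** Let the target $h$ lie in $\mathcal L$. Suppose that a rule almost surely settles on a predictor $g$ of finite risk. Project its prediction at $x$ onto the interval
$$\Bigl[\max_{i\le n}\bigl(Y_i-\rho(x,X_i)\bigr),\ \min_{i\le n}\bigl(Y_i+\rho(x,X_i)\bigr)\Bigr].$$
The risk of the resulting rule tends to zero almost surely.

*Proof.* The interval contains $h(x)$ and has length at most $2\min_i\rho(x,X_i)$. Almost surely, this length tends to zero at every point in the support of $\mu$. The error is eventually bounded by the integrable function $|g-h|$. Apply dominated convergence. ∎

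### 6.3 Consistency on $\mathcal H_T$

**Theorem 6.3 (Upper bound).** If $T$ has a Borel selector $p\mapsto\kappa_p$, then $\mathcal H_T$ is $\mu$-learnable.

*Proof.* We give Lemma 6.1 two kinds of procedures.

The first is a single procedure that reads one example. If $X\in K$, it recovers $p$ and $z$ from the label, computes $\tau'=\mathrm{Dec}(z,\kappa_p)$, and outputs $\psi_{\beta(p,\tau',r_{T,p,\tau'})}$. It outputs $0$ whenever a step is undefined. The remaining procedures output the countably many $\psi_\beta$ in which $\beta$ has finitely many ones.

For a target of the first kind, $\tau$ is early, so $\kappa_p$ exceeds $\tau$ infinitely often. By Lemma 3.1, the first procedure recovers $\beta$ with probability at least $\mu(K)>0$. Its risk is then finite by (F3). For a target of the second kind, one of the constant procedures has finite risk. Lemmas 6.1 and 6.2 finish the proof. ∎

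## Impact Statement

These results concern the mathematical form that a theory of consistency can take. We see no direct societal consequences.

## A Supplementary material

### A.1 Proof of Theorem 4.2

**A tree prevents learning.** Word lengths increase strictly along a $\mu$-gap tree. By compactness, each infinite branch is realized by a hypothesis. Choose the branch $b$ uniformly at random, and condition on the instances and the seed.

If all observed atoms have index at most $k$, then the output depends only on $b|k$. At each depth $l\ge k$, the two children of $w_{b|l}$ are more than $1$ apart on the block of positions that they add. One of them forces a loss of more than $1/2$ on that block, and it is chosen with conditional probability at least $1/2$.

By the conditional Borel–Cantelli lemma, this happens infinitely often. The blocks are disjoint, so the risk is almost surely infinite. Fubini's theorem gives a single branch for which this holds at every sample size.

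**Without a tree, the rank is countable.** Write $\theta|n=(h(\theta,a_i))_{i\le n}$, and work in the Polish space $\bigsqcup_n\mathcal Y^n$ of words. Let $D_0$ be the closed set of realizable words. Let $D_{\alpha+1}$ consist of the words that have two extensions in $D_\alpha$ of equal length and at distance more than $1$. At limit ordinals, take intersections. For countable $\alpha$, these are decreasing analytic sets.

Among gap trees of finite depth, the relation of adding one level is Borel. It is well-founded when there is no infinite tree. Its rank is therefore less than some countable ordinal $\alpha^*$ [K, 31.1]. By induction, a finite tree with all leaves in $D_\alpha$ has rank at least $\alpha$. Hence $D_{\alpha^*}=\emptyset$.

**Claim.** Let $\alpha$ be countable, and let $A$ be an analytic set of words disjoint from $D_\alpha$. There are countably many Borel maps $\Phi$ from words to $\Theta$ with the following property. If some $\theta|k$ lies in $A$, then some $\Phi(\theta|n)$ has risk at most $2$ against $\theta$.

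We use induction on $\alpha$ and Novikov's separation theorem [K, 28.5]. That theorem says that countably many analytic sets with empty intersection have Borel supersets with empty intersection.

The case $\alpha=0$ is vacuous. For a limit $\alpha$, apply Novikov's theorem to the sets $A\cap D_\eta$ with $\eta<\alpha$. This writes $A$ as a countable union of analytic sets, each disjoint from some $D_\eta$, and the induction hypothesis applies.

Now suppose that $A\cap D_{\alpha+1}=\emptyset$. Fix a dense sequence $(\theta_j)$ in $\Theta$ and a length $N$. For $w\in A$, the length-$N$ extensions of $w$ in $D_\alpha$ are realizable and pairwise within distance $1$. So some $\theta_j|N$ is within distance $2$ of all of them. This means that the analytic sets
$$\{w\in A:\text{some length-}N\text{ extension }w'\in D_\alpha\text{ has }\Delta(w',\theta_j|N)>2\},\qquad j\in\mathbb N,$$
have empty intersection. Enlarge them to Borel sets with empty intersection. Let $\Phi_N(w)=\theta_j$, where $j$ is the least index whose enlarged set omits $w$. Let $\Phi(w)$ be a Borel choice of a limit point of $(\Phi_N(w))_N$ in the compact space $\Theta$.

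Let $A'$ be the set of words $w'$, of any length $N$, that have a prefix $w\in A$ with $\Delta(w',\Phi_N(w)|N)>2$. This set is analytic and disjoint from $D_\alpha$.

If some $\theta|N$ lies in $A'$, use the maps that induction provides for $A'$. Otherwise, take $w=\theta|k\in A$. Then $\Delta(\theta|N,\Phi_N(w)|N)\le2$ for all $N\ge k$. By continuity and Fatou's lemma, $\Phi(w)$ has risk at most $2$. This proves the claim.

**The rule.** Apply the claim with $\alpha=\alpha^*$ and with $A$ containing only the empty word. The event $(X_1,\dots,X_n)=(a_1,\dots,a_n)$ has positive probability. So the procedures that output $h(\Phi(Y_1,\dots,Y_n),\cdot)$, over all $\Phi$ and $n$, satisfy the hypothesis of Lemma 6.1. On atoms already observed, replace the selected prediction by the observed label. The risk tends to zero by dominated convergence. ∎

### A.2 Membership in $\Sigma^1_2$

Using a fixed Borel surjection $2^{\mathbb N}\to\mathbb R$, represent a rule by the Borel set that lists the bits of its predictions. Borel sets have a coanalytic set of codes, on which membership has both an analytic and a coanalytic definition [K, 35.5]. This property is preserved by countable Boolean operations and by comparing measures of sections with rationals [K, 29.26]. It is therefore preserved by integration.

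It follows that "the coded rule is strongly consistent for $h$" is coanalytic in the code and $h$. Quantifying over all $h\in\mathcal H$ keeps it coanalytic. The existence of a code is then a $\Sigma^1_2$ condition on $\mathcal H$.

### A.3 Beyond Borel rules

Non-Borel rules in this literature typically arise from analytic sets and Jankov–von Neumann selection. These constructions stay within the *$C$-sets*, the smallest $\sigma$-algebra that contains the Borel sets and is closed under the Souslin operation. $C$-measurable maps are universally measurable and closed under composition [K, 29.D].

**Theorem A.1.** The class $\mathcal H_T$ is learnable by a $C$-measurable rule if and only if $[T_p]\ne\emptyset$ for all $p$. Consequently, in case 3 of Theorem 4.3, learnability by such rules is $\Pi^1_2$-hard. Its failure is not characterized by any analytic obstruction relation $Q$.

*Proof.* If every $[T_p]$ is nonempty, Jankov–von Neumann selection [K, 18.1] gives a $C$-measurable selector. Section 6 then applies unchanged.

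For the converse, fix $p$. We show that Lemma 5.6 holds at this $p$ for a $C$-measurable guesser $\Gamma$. Let $J$ be the $\sigma$-ideal of Borel sets $N\subseteq Z^n\times\Omega_n\times\mathcal X$ that are null under $\nu^n_{c,s}\times P_n\times\mu$ for comeager many $c$ and all $s\in\mathcal S$.

A Borel set outside $J$ has measure greater than $1/m$ for some $m$, some $s$, and comeager many $c$ in some nonempty basic open set. Fewer than $m$ disjoint sets can share these three pieces of data. So every disjoint family of Borel sets outside $J$ is countable.

The completion of the Borel $\sigma$-algebra by $J$ therefore admits measurable covers. By Marczewski's theorem, it is closed under the Souslin operation [K, 29.13]. Thus $\Gamma(p,\cdot)$ agrees with a Borel map outside some $N\in J$.

Apply Lemma 5.5 to the set of $\mathbf z$ over which $N$ has positive measure. It shows that $N$ is also null under $\nu^n_{c,\tau}\times P_n\times\mu$ for late $\tau$. So Lemma 5.6 transfers from the Borel map to $\Gamma$. Section 5.4, carried out at the fixed $p$, gives $[T_p]\neq\emptyset$.

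Finally, by the normal form for $\Pi^1_2$ sets, the condition that every $[T_p]$ is nonempty is $\Pi^1_2$-complete. A $\Pi^1_2$-hard set is not coanalytic. ∎

### A.4 Unrestricted marginals with bounded noise

Let $\mathcal X=\mathbb N$, and redefine $\psi_\beta(k)=(k+1)^2\beta(k)$. Let $\mathcal P_T$ be the family of distributions in which $X$ has an arbitrary marginal and
$$Y=\psi_\beta(X)+\sum_m3^{-m-1}d(U|m)\qquad\text{for some }(d,\beta)\in E_T .$$
Here $U$ is an unobserved uniform branch, independent of $X$. The noise lies in $[0,1/2]$, and the conditional laws form a compact family.

**Theorem A.2.** Some rule is strongly Bayes-consistent on $\mathcal P_T$ in absolute loss if and only if $T$ has a Borel selector. The set of such $T$ is therefore $\Sigma^1_2$-complete.

*Proof.* For necessity, take $\mu(\{k\})\propto(k+1)^{-2}$. Sequences $\beta$ that differ infinitely often are again at infinite distance, so Lemma 5.6 applies. Let $\Gamma_{n,\mathbf j}$ run the rule on labels with integer parts $j_i$ and with fractional parts determined by $(p,z_i)$. Repeat Section 5.4 with $\xi=0$. The arrays $z_i$ are now exactly i.i.d. with law $\nu_{c,\tau}$, independently of $\omega$.

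For sufficiency, the fractional part of one label reveals $p$ and $z$. Apply the procedures of Theorem 6.3 and Lemma 6.1 to the odd-numbered examples. They settle on a predictor $g$ of finite risk. On the even-numbered examples, fit the residual $Y-g(X)$ with a rule that is strongly Bayes-consistent for all integrable labels (Tsir Cohen and Kontorovich, 2022, Theorem 1). Adding $g$ to its output gives a strongly Bayes-consistent rule. ∎

### A.5 Open question: universally measurable rules

Our lower bounds rest on Baire category, and universal measurability alone does not support that argument. Under the continuum hypothesis, for example, medial limits are universally measurable and perform the decoding that Blackwell showed to be impossible for Borel maps. We do not determine which classes $\mathcal H_T$ are learnable when arbitrary universally measurable rules are allowed.
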